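# A Sharp Threshold for Step-Parallel Training: ReLU Networks Are Sequential on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-parallel optimizers such as PASO aim to obtain the result of $T$ steps of stochastic gradient descent (SGD) in far fewer than $T$ parallel rounds. We determine when this is possible for two-layer networks on high-dimensional Gaussian data. Suppose the activation behaves like $z_+^{1+\alpha}$ near zero. For $\alpha\ge 1/2$, fixed-point iteration reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. For $\alpha<1/2$, which includes ReLU, and large enough mini-batches, **every** algorithm that accesses the data through forward and backward passes needs $(1-\delta)T$ rounds to reach a small constant accuracy. Here $\delta>0$ is arbitrary, and the algorithm may use polynomially more passes than SGD. The lower bound extends to any architecture with one non-degenerate first-layer unit of this kind. For the perceptron with batch size $B$ in dimension $d$, we also show that the optimal speedup with $P$ queries per round is $\min\{P,\,1+\sqrt{Pd}/B\}$, up to logarithmic factors.

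## 1. Introduction

Data, model and pipeline parallelism shorten each training step but leave the steps in sequence. J. Lu et al. (2026) proposed to parallelize the steps themselves. Their method, PASO, treats the training trajectory as the solution of a triangular system and solves that system by fixed-point iteration. They prove that $K\le T$ rounds suffice, which guarantees no speedup. They report $K\ll T$ in experiments and suggest that stronger solvers would help further.

Existing theory does not say what to expect for a given network. Upper bounds mostly assume Lipschitz gradients, which ReLU networks do not have. Lower bounds for parallel optimization use specially built functions that reveal one hidden direction per round. Neither settles the following question: *for an ordinary network on random data, can any algorithm obtain the model that SGD would produce in substantially fewer rounds than SGD?*

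We answer this in the standard high-dimensional model of online learning. Our contributions are:

- **A sharp threshold (Theorem 3.3).** Along a family of activations joining ReLU to a smoothed ReLU, the round complexity drops from $(1-\delta)T$ to a constant exactly at the exponent $1+\alpha=3/2$. The bound $K\le T$ is therefore essentially tight on typical ReLU instances, whatever the solver.
- **A general average-case lower bound (Theorem 3.6).** One non-degenerate first-layer unit suffices. The rest of the network, and the way it is trained, are arbitrary.
- **The optimal processor–round trade-off (Theorem 4.1).** For the perceptron, an exact algorithm matches the lower bound up to logarithmic factors.

## 2. Related Work

**Step Parallelism.** Fixed-point iteration has been used to parallelize feedforward computation (Song et al., 2021) and sampling (Shih et al., 2023; Anari et al., 2024). Shu et al. (2024) and Araújo et al. (2026) parallelize optimization steps by other means. Gonzalez et al. (2025) and Z. Lu et al. (2026) relate the conditioning of parallel Newton solvers to the stability of smooth dynamics. Their negative results concern a merit function and do not bound all algorithms.

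The closest work is that of Grazzi and Zanella (2025). They analyze Picard iteration for Metropolis chains, whose increments are piecewise constant. They obtain a square-root error recursion and a $\sqrt d$ speedup. The first stage of our perceptron algorithm uses the same kind of recursion. Our main step is to prove a reverse recursion that binds every algorithm.

**Lower Bounds.** Worst-case round lower bounds for optimization go back to Nemirovski (1994); see also Bubeck et al. (2019), Zhou et al. (2025) and Liu (2026). They show that gradient descent is hard to parallelize on *some* functions. For random instances, Simchowitz et al. (2018) bound the number of matrix–vector products needed for PCA, and Celentano et al. (2020) bound the estimation error after a fixed number of first-order iterations. We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), a standard tool in that literature. We know of no earlier round lower bound for reproducing the training of a standard network on random data.

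**Sensitivity of Training.** Nonsmooth SGD is unstable in the worst case (Bassily et al., 2020). Sensitivity is also seen in practice (Kwok et al., 2025), and Shamir et al. (2020) found that smooth activations reduce it. The growth of tiny errors in non-Lipschitz random flows is familiar from turbulence (Bernard et al., 1998). Sensitivity alone does not rule out parallelism: Theorem 4.1 reproduces a nonsmooth run *exactly* with a polynomial speedup.

## 3. Framework and Main Results

### 3.1. Preliminary: High-Dimensional SGD

Step $t\in\{0,\dots,T-1\}$ uses a fresh mini-batch $\zeta_t=(X_t,y_t)$. The rows $x_{t,i}$ of $X_t\in\mathbb R^{B\times d}$ are independent $N(0,I_d)$ vectors. Each label is a fixed function of independent noise and of the projection of its input on a subspace $E$, where $\dim E\le d/4$. We assume $B\le d/16$ and write

$$h=B/d,\qquad H=\lfloor d/(16B)\rfloor,\qquad \ell=\log(dT).$$

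Thus $1/32\le hH\le1/16$. We always take $T\ge H$ and $d$ larger than a constant.

For $\alpha\in[0,1]$, let $\phi_\alpha$ be the activation that vanishes on $(-\infty,0]$ and has derivative

$$\psi_\alpha(z)=\min\{z^\alpha,1\}\quad(z>0),\qquad \psi_\alpha(z)=0\quad(z\le0).$$

Then $\phi_0$ is ReLU, and $\phi_1$ is ReLU with its corner rounded by a quadratic.

**Definition 3.1** (Standard Runs). The labels are $\pm1$, and each value has probability at least $\xi>0$ given the input. We consider two models.

- The *$\alpha$-network* is $f(W,x)=\sum_{j=1}^N o_j\phi_\alpha((Wx)_j)$, with fixed $o_j\in\{\pm1\}$ and loss $\log(1+e^{-yf})$.
- The *perceptron* has loss $\max\{0,-y\langle w,x\rangle\}$.

Each starts from weight vectors of unit norm. It is trained by SGD on the average mini-batch loss, with learning rate $\eta=\gamma B/d$, for $T=\lfloor\tau d/B\rfloor$ steps. The numbers $\alpha,N,\xi,\gamma$ and $\tau\ge1$ are constants.

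This is the usual scaling in which features move by a constant amount (Saad and Solla, 1995), with the learning rate proportional to the batch size.

### 3.2. Step-Parallel Algorithms

**Definition 3.2** (Step-Parallel Algorithm). An algorithm knows the model, its initialization, the data distribution, all labels, and the projections of all inputs on $E$. Each round has two phases.

1. It submits *forward queries* $(t,v)$ and receives the vectors $X_tv$.
2. It then submits *backward queries* $(t,u)$ and receives the vectors $X_t^\top u$.

Between phases it may use randomness and unlimited computation. It has *load* $m$ if every $H$ consecutive mini-batches receive at most $mH$ queries over the whole execution. It has *width* $P$ if it makes at most $P$ queries per round.

For a network with $N$ first-layer units, a mini-batch gradient at any parameter value costs $2N$ queries within one round. Sequential SGD therefore has load $2N$. PASO with window $p$ has load at most $2Np$ under any tolerance rule, because its window advances in every round. The definition also covers Anderson acceleration, learned gradient predictors, and Newton methods based on Hessian–vector products.

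### 3.3. Motivation

The following heuristic explains the threshold. Suppose a weight vector is known only up to an error $e$. About $Be$ samples of the next mini-batch then have a pre-activation of unknown sign. Each carries a backward signal of size $e^\alpha$, in a nearly orthogonal direction. So one expects the errors in consecutive rounds to satisfy

$$(e_t^{k})^2\gtrsim h\sum_{s<t}(e_s^{k-1})^{1+2\alpha}. \tag{1}$$

If $1+2\alpha<2$, small errors sustain themselves from one round to the next. Appendix A proves a form of (1) for arbitrary adaptive algorithms.

### 3.4. The Threshold

For the upper bound we use the iteration of J. Lu et al. (2026), with disjoint windows and a fixed number of sweeps. Let $g_s(W)$ be $\eta$ times the gradient on $\zeta_s$ at $W$.

---

**Algorithm 1** PASO with window $p$ and $J$ sweeps

Set $\hat W_0=W_0$. For each successive window $[t_0,t_1)$, where $t_1=\min\{t_0+p,T\}$:

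1. Set $W_t^{(0)}=\hat W_{t_0}$ for $t_0\le t<t_1$.
2. For $j=0,\dots,J-1$, compute all $g_s(W_s^{(j)})$ in one round. Set $W_t^{(j+1)}=\hat W_{t_0}-\sum_{s=t_0}^{t-1}g_s(W_s^{(j)})$ for $t_0\le t<t_1$.
3. Set $\hat W_{t_1}=\hat W_{t_0}-\sum_{s=t_0}^{t_1-1}g_s(W_s^{(J-1)})$.

Return $\hat W_T$.

---

**Theorem 3.3** (Sharp Threshold; see App. B and C for proof). *Consider the $\alpha$-network.*

*(i) Let $\alpha\ge1/2$ and $0<\varepsilon<1/2$. For every $B$ and $p$, Algorithm 1 with $J=O(\log(1/\varepsilon))$ satisfies $\|\hat W_T-W_T\|_F\le\varepsilon$ with probability at least $1-\varepsilon-1/d$. With $p=T$, both its number of rounds and its load are $O(\log(1/\varepsilon))$.*

*(ii) Let $\alpha<1/2$ and $B=\lfloor d^\beta\rfloor$, where $\frac1{2-2\alpha}<\beta<1$. For every $\delta\in(0,1)$ there are constants $c,\varepsilon_0>0$ with the following property. Every algorithm with at most $(1-\delta)T$ rounds and load*

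$$m\le c\,B\,(B/d)^{1/(1-2\alpha)}$$

*has error $\|\hat W-W_T\|_F\ge\varepsilon_0$ with probability at least $1-2/d$.*

For example, take ReLU and $B=\lfloor d^{3/4}\rfloor$. An algorithm that evaluates $o(T^3)$ gradients in total cannot save one percent of the rounds. By taking $\beta$ close to $1$, the exponent $3$ can be replaced by any constant.

The proof of (i) also applies to every activation with a bounded Lipschitz derivative, such as GELU, SiLU and softplus.

### 3.5. The General Lower Bound

Consider any training procedure whose state at time $t$ is a function of $\zeta_0,\dots,\zeta_{t-1}$. Let $w_t\in\mathbb R^d$ be the weights of one first-layer unit. Let $u_{t,i}$ be the signal backpropagated to this unit, a function of the state and of $(x_{t,i},y_{t,i})$. Put $z_{t,i}=\pm\langle x_{t,i},w_t\rangle$, with a sign that may depend on $y_{t,i}$.

**Definition 3.4** (Live Kink). The unit has a *live kink of order $\alpha$*, with constants $\gamma>0$, $\kappa\in(0,1]$ and $R\ge1$, if the following hold.

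**(A1)** For each $t\le T$, with $t_0=\max\{0,t-H\}$,

$$w_t\in\sum_{s=t_0}^{t-1}c_{t,s}X_s^\top u_s+\operatorname{span}(w_{t_0},w'_{t_0}),\qquad |c_{t,s}|\ge\gamma/d .$$

Here $w'_{t_0}$ is determined by the state at time $t_0$. The scalars $c_{t,s}$ may depend on the data.

**(A2)** If $z_{t,i}\le0$ then $u_{t,i}=0$. Whenever $1/R\le\|w_t\|\le R$,

$$\Pr\big(0<z_{t,i}\le r,\ |u_{t,i}|\ge\kappa r^\alpha\ \big|\ \zeta_0,\dots,\zeta_{t-1}\big)\ge\kappa r\qquad(0<r\le R).$$

We write $\mathcal N$ for the event that $1/R\le\|w_t\|\le R$ for all $t\le T$.

Condition (A1) allows momentum, with $w'$ as the buffer. It also allows constant decoupled weight decay and adaptive scalar learning rates of order $B/d$. Condition (A2) says that a constant fraction of the barely active samples carry a gradient.

**Proposition 3.5** (See App. B for proof). *Every unit of the $\alpha$-network has a live kink of order $\alpha$, and the perceptron has one of order $0$. In both models, $\mathcal N$ holds for all units with probability $1-e^{-\Omega(d)}$.*

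**Theorem 3.6** (Round Lower Bound; see App. A for proof). *Suppose a unit has a live kink of order $\alpha\in[0,1/2)$, and let $\delta\in(0,1)$. There are $c,\varepsilon_0>0$, depending only on $\alpha,\gamma,\kappa,R,\delta$, such that the following holds whenever $m+\ell\le cB$ and $B\le cd$. If an algorithm has load $m$ and uses*

$$K\le(1-\delta)\,T\Big/\left\lceil\frac{d}{cB}\Big(\frac{m+\ell}{B}\Big)^{1-2\alpha}\right\rceil \tag{2}$$

*rounds, then its output $\hat w$ satisfies*

$$\Pr\big(\mathcal N\text{ and }\operatorname{dist}(w_T,\operatorname{span}\hat w)<\varepsilon_0\big)\le1/d .$$

The error cannot be removed by rescaling. On $\mathcal N$, a distance of $\varepsilon_0$ from $\operatorname{span}\hat w$ forces $\langle\hat w,x\rangle$ and $\langle w_T,x\rangle$ to differ in sign on at least a fraction $\varepsilon_0/(\pi R)$ of fresh inputs.

## 4. Efficiency Analysis

We now ask how much speedup a given width can provide. Put

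$$S=\min\{P,\ 1+\sqrt{Pd}/B\}.$$

**Theorem 4.1** (Optimal Speedup; see App. D for proof). *Let $1\le P\le d$. There are constants $C,c,\varepsilon_0>0$ such that:*

*(i) For the perceptron, an algorithm of width $P$ computes $w_T$ exactly in $CT\log d/S$ rounds, with probability at least $1-1/d$.*

*(ii) Suppose $C\log d\le B\le cd$. For the perceptron and for the ReLU network, every algorithm of width $P$ with at most $cT/(S\log d)$ rounds has error at least $\varepsilon_0$, with probability at least $1-2/d$.*

*Table 1.* Speedup $T/K$ at small constant accuracy. The second row omits logarithmic factors.

| Model | Range | Achievable | Limit for all algorithms |
|---|---|---|---|
| Network, $\alpha\ge1/2$ | $2N\le P\le 2NT$ | $\Omega(P)$ | not studied |
| Perceptron | $P\le d$, $\ C\log d\le B\le cd$ | $S$ | $S$ |
| ReLU network | $P+\log d\ll B^2/d$, $\ B\ll d$ | $1$ | $1/(1-\delta)$ |

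Three conclusions follow.

- **There is a break-even width.** When $B\gg\sqrt{d\log d}$, ReLU training gains essentially nothing until the width reaches order $B^2/d$. Beyond that point the speedup grows at most like $\sqrt P$, up to a logarithm.
- **Large batches use up the available step parallelism.** The optimal perceptron algorithm advances about $\min\{PB,\ B+\sqrt{Pd}\}$ samples per round. Once $P\ge d/B^2$, the contributions of the batch size and of the width add. They do not multiply.
- **Linear stability does not detect the obstruction.** The perceptron loss is convex, and the Jacobian of each step is the identity wherever it exists.

## 5. Limitations and Discussion

The lower bounds concern reproducing the trained model. They do not exclude a different model with a similar test loss. This distinction matters when reading experiments: in Table 6 of J. Lu et al. (2026), every PASO iteration count equals $\lceil T/p\rceil$, which corresponds to about one sweep per window. Our constant $\varepsilon_0$ is not optimized, and it tends to zero with $\gamma$.

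Some restriction on data access is necessary, since an algorithm with unlimited computation and the raw data needs no rounds. We charge one query for any matrix–vector product, including one that reads a single sample. Theorem 4.1(i) shows that cheap access to individual samples near the kink can be valuable.

We assume Gaussian inputs, and the first layer must be narrow compared with the batch for gradient evaluations to fit within the load. Condition (A1) does not cover coordinate-wise Adam on the unit in question, although all other parameters may use it. The matching upper bound of Theorem 4.1 is proved only for the perceptron.

## 6. Conclusion

On high-dimensional Gaussian data, the regularity of the activation decides whether SGD can be parallelized across steps. At exponent $3/2$ and above, plain fixed-point iteration needs a constant number of rounds for constant accuracy. Below $3/2$, with large mini-batches, no algorithm within the stated query budget saves a constant fraction of the rounds.

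## A. Proof of Theorem 3.6

### A.1. Notation and Standard Facts

Besides the Chernoff and Hoeffding inequalities, we use two published facts.

**(F1)** (Davidson and Szarek, 2001.) Let $G$ be an $n\times d'$ standard Gaussian matrix with $n\le d'$. Each of the bounds $s_{\min}(G)\ge\sqrt{d'}-\sqrt n-x$ and $s_{\max}(G)\le\sqrt{d'}+\sqrt n+x$ fails with probability at most $e^{-x^2/2}$.

**(F2)** (Dudley, 1978; Sauer, 1972.) Let $v$ range over a vector space of dimension at most $q$, and let $n\ge q\ge 1$. The sets $\{i:v_i>0\}$ have at most $(en/q)^q$ distinct intersections with any index set of size at most $n$.

Append a fictitious round $K+1$ whose only query is the forward query $\hat w$ on a fictitious mini-batch $T$. For $0\le k\le K$, let $\mathcal F_k$ consist of the algorithm's random seed and everything it has seen or chosen just before it receives the backward answers of round $k+1$. Define

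$$V_t^k=E+\operatorname{span}\{\text{forward queries on batch }t\text{ in rounds}\le k+1\},$$

$$U_t^k=\operatorname{span}\{\text{backward queries on batch }t\text{ in rounds}\le k\}.$$

The spaces $V_t^k$, $U_t^k$ and also $U_t^{k+1}$ are $\mathcal F_k$-measurable. We track the distances

$$e_t^k=\operatorname{dist}(w_t,V_t^k),\qquad e_t^{-1}=\|w_t\|,\qquad\rho_t^k=\operatorname{dist}(u_t,U_t^k).$$

Here $w_t$ and $u_t$ always belong to the true sequential run. Note that $e_t^k$ is nonincreasing in $k$, and that $e_T^K\le\operatorname{dist}(w_T,\operatorname{span}\hat w)$. Let $q_t$ be the total number of queries on batch $t$.

**Lemma A.1** (Gaussian Conditioning). *Let $\Pi_t$ and $Q_t$ be the orthogonal projections on $U_t^k$ and $V_t^k$. Conditionally on $\mathcal F_k$, we may write*

$$X_t=M_t+(I-\Pi_t)G_t(I-Q_t),\qquad M_t=\Pi_tX_t+(I-\Pi_t)X_tQ_t,$$

*where the $M_t$ are $\mathcal F_k$-measurable and the $G_t$ are independent standard Gaussian matrices.*

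*Proof.* The initial information is independent of the components of the inputs in $E^\perp$. Reveal the answers one at a time. Each answer is a linear function of $(X_0,\dots,X_{T-1})$, and this function is fixed given the earlier information. Conditioning a standard Gaussian on an affine subspace on such a function gives the standard Gaussian on the smaller affine subspace.

At $\mathcal F_k$, the remaining directions are the tuples $(Z_t)$ with $\Pi_tZ_t=0$ and $Z_tQ_t=0$. The orthogonal projection on this space is $(Z_t)\mapsto((I-\Pi_t)Z_t(I-Q_t))$. ∎

### A.2. Phase 1: Unknown Signals Give Unknown Weights

**Lemma A.2.** *Suppose $m+\ell\le cB$ and $B\le cd$ with $c$ small, and $K\le T$. With probability at least $1-1/(2d)$, for all $0\le k\le K$ and $t\le T$,*

$$(e_t^k)^2\ge\frac{\gamma^2}{16d}\sum_{s=t_0}^{t-1}(\rho_s^k)^2,\qquad t_0=\max\{0,t-H\}.$$

*Proof.* Fix $k$ and $t\ge1$. Condition on $\mathcal F_k$ and on all $X_s$ with $s<t_0$. By conditional independence, Lemma A.1 still describes the $X_s$ with $s\ge t_0$.

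Let $V$ be spanned by $w_{t_0}$, $w'_{t_0}$, $V_t^k$, and the spaces $V_s^k$ and $X_s^\top U_s^k$ for $t_0\le s<t$. This space is fixed by the conditioning, and

$$\dim V\le d/4+3+2mH\le7d/16 .$$

Let $Q^\perp$ be the projection on $V^\perp$. For $t_0\le s<t$ we have $M_sQ^\perp=0$ and $(I-Q_s)Q^\perp=Q^\perp$. Hence (A1) gives

$$Q^\perp w_t=\sum_{s=t_0}^{t-1}Q^\perp G_s^\top\big[c_{t,s}(I-\Pi_s)u_s\big].$$

Stack these $G_s$ and restrict them to $V^\perp$. The result is a standard Gaussian matrix with at most $d/16$ rows and at least $9d/16$ columns. By (F1), its least singular value is at least $\sqrt d/4$, except with probability $e^{-d/32}$.

This bound holds for all vectors at once, so it applies even though the bracketed vectors depend on the $G_s$. The $s$-th bracket has norm at least $\gamma\rho_s^k/d$, and $e_t^k\ge\|Q^\perp w_t\|$. The inequality follows.

A union bound costs at most $2T^2e^{-d/32}$. This is at most $1/(2d)$ because $\ell\le c^2d$. ∎

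### A.3. Phase 2: Unknown Weights Give Unknown Signals

The next lemma says that no fixed low-dimensional subspace approximates a signal whose support is cut out by many uncertain gates. The nonzero values of the signal may be chosen adversarially. This is why the rest of the network can be arbitrary.

**Lemma A.3** (Gate Patterns). *For every $\Lambda\ge1$ there is $c_0>0$ with the following property. Let $U\subset\mathbb R^B$ be a subspace of dimension at most $q$, and let $\Pi$ be an orthogonal projection of rank at most $q$. Let $z=\bar z+\sigma(I-\Pi)g$, where $\bar z$ and $\sigma>0$ are fixed and $g\sim N(0,I_B)$. Let $n\ge(q+1)/c_0$.*

*With probability at least $1-2e^{-c_0n}$, the following holds for all $u\in\mathbb R^B$ and $\lambda>0$. If $u_i=0$ whenever $z_i\le0$, and*

$$\#\{i:|z_i|\le4\sigma\}\le\Lambda n,\qquad\#\{i:0<z_i\le\sigma,\ |u_i|\ge\lambda\}\ge n, \tag{3}$$

*then $\operatorname{dist}(u,U)^2\ge c_0\lambda^2n$.*

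*Proof.* By scaling, take $\sigma=1$.

**Step 1: Reduction to sets.** Let $\mathcal A$ be the family of sets $\{i:|v_i|>1\}$ with $v\in U$. Suppose the conclusion fails, so that $\|u-v\|^2<c_0\lambda^2n$ for some admissible $u,\lambda$ and some $v\in U$. Then at most $4c_0n$ indices have $|u_i-v_i|\ge\lambda/2$.

The set $A=\{i:|v_i|>\lambda/2\}$ belongs to $\mathcal A$. It contains at least $(1-4c_0)n$ indices with $|z_i|\le1$, and at most $4c_0n$ indices with $z_i\le0$.

**Step 2: Restoring independence.** Let $z'=z+\Pi g'$, with $g'$ an independent standard Gaussian vector. Then $z'\sim N(\bar z,I_B)$. The event $\|\Pi g'\|^2\le2(q+1)$ is independent of $z$ and has probability at least $1/2$. On this event, all but $2c_0n$ indices satisfy $|z'_i-z_i|<1$.

Put $D=\{i:|z_i'|\le3\}$. The failure probability is therefore at most $2\Pr(\mathcal B)$, where $\mathcal B$ is the following event:

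- $|D|\le2\Lambda n$; and
- for some $A\in\mathcal A$, the set $A\cap D$ has at least $(1-6c_0)n$ indices with $|z_i'|\le2$ and at most $6c_0n$ indices with $z_i'\le-1$.

**Step 3: One coordinate.** Let $Z$ be an $N(\mu,1)$ variable conditioned on $|Z|\le3$. As $\mu\to+\infty$ we have $\Pr(|Z|\le2)\to0$. Choose $\mu_0$ so that this probability is at most $1/(8\Lambda)$ for $\mu\ge\mu_0$.

The function $\mu\mapsto\Pr(Z\le-1)$ is positive and continuous, and it tends to $1$ as $\mu\to-\infty$. So it is at least some $1/L>0$ on $(-\infty,\mu_0]$, where $L$ depends only on $\Lambda$. Hence

$$Y(Z)=\mathbf 1\{|Z|\le2\}-L\,\mathbf 1\{Z\le-1\}$$

has mean at most $1/(8\Lambda)$ for every $\mu$.

**Step 4: Union bound.** Condition on $D$, with $|D|\le2\Lambda n$. The $z_i'$ with $i\in D$ are then independent and distributed as in Step 3. If $6c_0(1+L)\le1/2$, the event $\mathcal B$ forces $\sum_{i\in A\cap D}Y(z_i')\ge n/2$ for some $A\in\mathcal A$.

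For a fixed $A$, this sum has mean at most $n/4$. By Hoeffding's inequality, it reaches $n/2$ with probability at most $\exp(-n/(16\Lambda(L+1)^2))$.

Each $A\in\mathcal A$ is the union of two positivity sets of vectors in $U+\operatorname{span}(\mathbf 1)$. By (F2) and $q+1\le c_0n$, there are at most $(2e\Lambda/c_0)^{2c_0n}$ sets $A\cap D$. For small $c_0$, the product of the two bounds is at most $e^{-c_0n}$. ∎

**Lemma A.4.** *Let $K\le T$. There are $C_1,c_1>0$, depending only on $\kappa$ and $R$, such that the following holds on $\mathcal N$ outside an event of probability $1/(2d)$. For all $0\le k\le K$ and $t<T$,*

$$e_t^{k-1}\ge C_1(q_t+\ell)/B\quad\Longrightarrow\quad(\rho_t^k)^2\ge c_1B\,(e_t^{k-1})^{1+2\alpha}.$$

*Proof.* We first establish (3) for the true run, at all relevant scales. Condition on $\zeta_0,\dots,\zeta_{t-1}$, with $1/R\le\|w_t\|\le R$. The samples of batch $t$ are independent, and $\Pr(|z_{t,i}|\le8r)\le7Rr$. By (A2) and Chernoff's inequality,

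$$\#\{i:|z_{t,i}|\le8r\}\le14RBr,\qquad\#\{i:0<z_{t,i}\le r,\ |u_{t,i}|\ge\kappa r^\alpha\}\ge\kappa Br/2,$$

except with probability $2e^{-\kappa Br/8}$. Take a union bound over $t$ and over all $r=2^{-j}R$, $j\ge0$, with $r\ge C_1\ell/(2B)$. For large $C_1$, the total failure probability is at most $1/(4d)$.

For any $\sigma\in[C_1\ell/B,R]$, choose such an $r$ in $(\sigma/2,\sigma]$. Then $(z_t,u_t)$ satisfies (3) with

$$n=\kappa B\sigma/4,\qquad\lambda=\kappa(\sigma/2)^\alpha,\qquad\Lambda=56R/\kappa .$$

For $k=0$, take $\sigma=\|w_t\|$. Then $(\rho_t^0)^2=\|u_t\|^2\ge\lambda^2n$, as required.

For $k\ge1$, condition instead on $\mathcal F_{k-1}$ and $X_0,\dots,X_{t-1}$. This fixes $w_t$, the signs in $z_t$, the number $\sigma=e_t^{k-1}$ and the space $U=U_t^k$. Put $q=\dim U\le q_t$. By Lemma A.1, $z_t$ has the law of $\bar z+\sigma(I-\Pi)g$. Here $\Pi$ is the projection on $U_t^{k-1}$ conjugated by a diagonal sign matrix, so its rank is at most $q$.

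If $\sigma\ge C_1(q+\ell)/B$, a condition fixed by the conditioning, then Lemma A.3 applies with the above $n$ and $\Lambda$. Its implication fails with probability at most $2e^{-c_0\kappa C_1\ell/4}$. For large $C_1$, these probabilities sum over $(k,t)$ to at most $1/(4d)$.

Outside the two exceptional events, $(\rho_t^k)^2\ge c_0\lambda^2n\ge c_1B\sigma^{1+2\alpha}$. ∎

### A.4. Phase 3: The Solved Prefix Grows Slowly

Work on $\mathcal N$ and outside the exceptional events of Lemmas A.2 and A.4. The rest of the proof is deterministic. With $a=c_1\gamma^2/16$, the two lemmas give the rigorous form of (1):

$$(e_t^k)^2\ge ah\sum_{s=\max\{0,t-H\}}^{t-1}(e_s^{k-1})^{1+2\alpha}\;\mathbf 1\Big\{e_s^{k-1}\ge\frac{C_1(q_s+\ell)}B\Big\}. \tag{4}$$

Call step $s$ *light* if $q_s\le8m/\delta$. Any $H$ consecutive steps include at most $\delta H/8$ that are not light. Since $\lceil T/H\rceil\le2T/H$, at least $(1-\delta/4)T$ steps are light. Set

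$$\theta=\max\Big\{\frac{C_1(8m/\delta+\ell)}B,\ (ah)^{1/(1-2\alpha)}\Big\},\qquad p=\Big\lceil\frac{\theta^{1-2\alpha}}{ah}\Big\rceil .$$

As $c\to0$, the hypotheses force $\theta\to0$ and $H\to\infty$, while $1/h\le32H$. So for small $c$ we have $\theta\le1/R$ and $p\le\delta H/8$. Also, $p$ is at most the denominator in (2) as soon as $(8C_1/\delta)^{1-2\alpha}/a\le1/c$. Therefore

$$(K+1)p\le(1-7\delta/8)\,T. \tag{5}$$

**Claim.** For $-1\le k\le K$, we have $e_t^k\ge\theta$ whenever $t\le T$ is preceded by at least $(k+1)p$ light steps.

For $k=-1$, this says $\|w_t\|\ge\theta$, which holds on $\mathcal N$.

For $k\ge0$, consider the last $p$ light steps before $t$. They all appear in the sum in (4), because a full window of $H$ steps contains at least $7H/8$ light ones. Each is preceded by at least $kp$ light steps, so by induction each has $e_s^{k-1}\ge\theta$. Their indicators in (4) therefore equal $1$, and

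$$(e_t^k)^2\ge ahp\,\theta^{1+2\alpha}\ge\theta^2 .$$

This proves the claim.

### A.5. Phase 4: Growth to a Constant Error

Let $J=\lceil\delta H/2\rceil$, which is at most $5\delta H/8$. Let $s_1<\dots<s_J$ be the last $J$ light steps. They lie in $[T-H,T-1]$. By (5), each is preceded by at least $(K+1)p$ light steps.

Put $x_j=e_{s_j}^K$ for $j\le J$, and $x_{J+1}=e_T^K$. The claim gives $x_j\ge\theta$. Since $e_s^{K-1}\ge e_s^K$, inequality (4) gives

$$x_{j+1}^2\ge ah\sum_{i\le j}x_i^{1+2\alpha}\qquad(1\le j\le J).$$

Let $b=\frac12-\alpha$, and write the right side as $(ah)^{1/b}Y_j$. Because $\theta\ge(ah)^{1/(2b)}$, we have $Y_1\ge1$. The displayed inequality gives $Y_{j+1}\ge Y_j+Y_j^{1-b}$.

By concavity, $(1+x)^b\ge1+(2^b-1)x$ on $[0,1]$. Hence

$$Y_{j+1}^b\ge Y_j^b\,(1+Y_j^{-b})^b\ge Y_j^b+2^b-1 .$$

So $Y_J^b\ge(2^b-1)J$. Finally, $hJ\ge\delta/64$, and thus

$$(e_T^K)^2\ge(ah)^{1/b}Y_J\ge\big((2^b-1)\,a\delta/64\big)^{1/b}=:\varepsilon_0^2 .\qquad∎$$

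## B. Proofs of Proposition 3.5 and Theorem 3.3(ii)

**Condition (A1).** In both models, each weight vector obeys $w_{t+1}=w_t-(\gamma/d)X_t^\top u_t$. For unit $j$ of the network,

$$z=\langle w,x\rangle,\qquad u=-\frac{y\,o_j\,\psi_\alpha(z)}{1+e^{yf}}. \tag{6}$$

For the perceptron, $z=-y\langle w,x\rangle$ and $u=-y\mathbf 1\{z>0\}$. So (A1) holds, and $|u|\le1$.

**The event $\mathcal N$.** Split time into at most $32\tau+1$ blocks of at most $H$ steps. Let $X$ stack the inputs of one block, and let $w$ be a weight vector at the start of that block. Then $X$ is independent of $w$ and has at most $d/16$ rows. By (F1) with $x=\sqrt d/12$, with probability $1-e^{-\Omega(d)}$,

$$s_{\max}(X)\le2\sqrt d,\qquad s_{\min}(X)\ge\tfrac23\sqrt d,\qquad\|Xw\|\le\tfrac13\sqrt d\,\|w\| .$$

By the first bound, the weight vector moves by at most $(\gamma/d)\cdot2\sqrt d\cdot\sqrt d/4=\gamma/2$ within the block. By the other two, the projection of $w$ on the row space of $X$ has norm at most $\|w\|/2$. All movement lies in that row space, so the norm stays at least $\|w\|/2$. Iterating over the blocks gives a constant $R$.

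**Condition (A2).** When $1/R\le\|w\|\le R$, the density of $\langle w,x\rangle$ on $[0,R]$ is at least a positive constant. So the event $r/2<\langle w,x\rangle\le r$ has probability $\Omega(r)$. Fix an input in this event.

For the network, $yf\le0$ has conditional probability at least $\xi$, and then $|u|\ge r^\alpha/(4R)$. For the perceptron, $y=-1$ has conditional probability at least $\xi$, and then $0<z\le r$ and $|u|=1$. This proves Proposition 3.5. ∎

**Proof of Theorem 3.3(ii).** The condition $\beta>1/(2-2\alpha)$ makes $B(B/d)^{1/(1-2\alpha)}$ grow as a positive power of $d$, so it dominates $\ell$. If the constant in the load bound is small enough, the denominator in (2) equals $1$. The other hypotheses of Theorem 3.6 hold for large $d$. Apply that theorem to the first row of $\hat W$, and use Proposition 3.5. ∎

## C. Proof of Theorem 3.3(i)

The argument is a quantitative version of successive approximation under an Osgood-type condition (compare Yamada, 1981). Norms of matrices in this appendix are Frobenius norms. Let $u(Wx,y)\in\mathbb R^N$ collect the signals (6).

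**Lemma C.1.** *Let $\alpha\ge1/2$, and let the rows of $W$ have norms in $[1/R,R]$. For all $W'$ and all $\Lambda\ge1$, the difference $\Delta u=u(W'x,y)-u(Wx,y)$ satisfies*

$$\mathbb E\big[(1+\|x\|^2/d)\,\|\Delta u\|^2\big]\le C\big(\Lambda\|W'-W\|^2+e^{-\Lambda}\big).$$

*Proof.* For scalars $z\ne0$ and $z'$,

$$|\psi_\alpha(z')-\psi_\alpha(z)|\le2|z'-z|\,|z|^{\alpha-1}\le2|z'-z|\,(1+|z|^{-1/2}).$$

The first inequality follows from $\alpha$-Hölder continuity if $|z'-z|\ge|z|/2$, and from a bound on the derivative otherwise.

Now let $z=Wx$. The logistic factor in (6) is bounded and Lipschitz in $z$. So we have the two bounds

$$\|\Delta u\|^2\le C\|(W'-W)x\|^2\Big(1+\sum_j|z_j|^{-1}\Big),\qquad\|\Delta u\|^2\le4N .$$

Use the first when $\min_j|z_j|\ge e^{-\Lambda}$, and the second otherwise.

Given $z_j$, the component of $x$ orthogonal to row $j$ is standard Gaussian. By Cauchy–Schwarz and Gaussian moments, the conditional mean of $(1+\|x\|^2/d)\|(W'-W)x\|^2$ is at most $C\|W'-W\|^2(1+z_j^4)$. The conditional mean of $1+\|x\|^2/d$ is at most $C(1+z_j^2)$.

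Each $z_j$ is a centered Gaussian with variance in $[R^{-2},R^2]$. Therefore

$$\mathbb E\big[(1+z_j^4)\,|z_j|^{-1}\,\mathbf 1\{|z_j|\ge e^{-\Lambda}\}\big]\le C\Lambda,\qquad\Pr(|z_j|<e^{-\Lambda})\le Ce^{-\Lambda}.$$

Combining these estimates proves the lemma. ∎

**Step 1: The error recursion.** Set $W_T^{(j)}=\hat W_T$ for all $j$. For $1\le j\le J$ and $t\le T$, Algorithm 1 gives

$$W_t^{(j)}=W_0-\sum_{s<t}g_s(W_s^{(j_s)}),$$

with deterministic indices $j_s\in\{j-1,J-1\}$. Every $W_s^{(i)}$ depends only on $\zeta_0,\dots,\zeta_{s-1}$. The same is true of the indicator $\chi_s$ that all rows of $W_0,\dots,W_s$ have norms in $[1/R,R]$.

Put $D_s=\chi_s\,\big(g_s(W_s^{(j_s)})-g_s(W_s)\big)$, and let $\mathbb E_s$ denote expectation given $\zeta_0,\dots,\zeta_{s-1}$. Bessel's inequality for the coordinates of $x$, and independence within the batch, give respectively

$$\|\mathbb E_sD_s\|^2\le\gamma^2h^2\chi_s\,\mathbb E_s\|\Delta u\|^2,\qquad\mathbb E_s\|D_s-\mathbb E_sD_s\|^2\le\gamma^2h\,\chi_s\,\mathbb E_s\Big[\frac{\|x\|^2}d\|\Delta u\|^2\Big].$$

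Martingale differences are orthogonal, so

$$\mathbb E\,\chi_t\|W_t^{(j)}-W_t\|^2\le\mathbb E\Big\|\sum_{s<t}D_s\Big\|^2\le2T\sum_{s<t}\mathbb E\|\mathbb E_sD_s\|^2+2\sum_{s<t}\mathbb E\|D_s-\mathbb E_sD_s\|^2 .$$

Define

$$\mathcal E_j(t)=\max_{s\le t,\ j\le i\le J}\mathbb E\,\chi_s\|W_s^{(i)}-W_s\|^2,\qquad\omega(x)=\inf_{\Lambda\ge1}(\Lambda x+e^{-\Lambda}).$$

The function $\omega$ is nondecreasing. Since $hT\le\tau$, Lemma C.1 yields a constant $C_2$ such that

$$\mathcal E_{j+1}(t)\le C_2h\sum_{s<t}\omega(\mathcal E_j(s))\qquad(0\le j<J). \tag{7}$$

**Step 2: The initial error.** We have $W_s^{(0)}=W_{t_0}^{(J)}$ for a window boundary $t_0\le s$. Hence $\mathcal E_0(t)\le2\mathcal E_1(t)+8NR^2$. Combine this with (7) and $\omega(x)\le x+1$. The discrete Grönwall inequality gives $\mathcal E_0(T)\le A$ for a constant $A\ge1$.

**Step 3: Geometric decay.** Put $\mu=2eC_2$ and

$$F_j(x)=A\exp(\mu x-je^{-\mu x}),\qquad x\ge0 .$$

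The choice $\Lambda=1+je^{-\mu x}$ shows that

$$\omega(F_j)\le(2+je^{-\mu x})F_j\le\tfrac2\mu F_j' .$$

We prove $\mathcal E_j(t)\le F_j(ht)$ by induction on $j$. Step 2 gives the case $j=0$. Since $\omega\circ F_j$ is nondecreasing, (7) and the induction hypothesis give

$$\mathcal E_{j+1}(t)\le C_2\int_0^{ht}\omega(F_j(x))\,dx\le e^{-1}F_j(ht)\le F_{j+1}(ht).$$

Thus

$$\mathbb E\,\chi_T\|\hat W_T-W_T\|^2\le A\exp(\mu\tau-Je^{-\mu\tau}).$$

This is at most $\varepsilon^3$ for some $J=O(\log(1/\varepsilon))$. Markov's inequality and Proposition 3.5 complete the proof. ∎

## D. Proof of Theorem 4.1

In this appendix $\ell=\Theta(\log d)$.

### D.1. The Exact Algorithm

The algorithm combines fixed-point iteration with safe screening of samples, as in Ogawa et al. (2013).

Let $p=\min\{\lfloor S\rfloor,H\}$. Since $P\le d$, we have $S\le1+d/B\le33H$, so $p\ge S/33$. If $p=1$, run SGD. Otherwise $p\le P$, and $n=pB$ satisfies $n\le\min\{d/16,\,2\sqrt{Pd}\}$.

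Process windows of $p$ steps in order, each from its exact starting point. In each window:

1. Run $J=\lceil\log_2d\rceil$ sweeps of Algorithm 1 to obtain the iterates $w_t^{(J)}$.
2. Query each $X_tw_t^{(J)}$. Call a sample *uncertain* if its answer has absolute value at most $r_*=C_3\ell\,(n/d+d^{-1/2})$, where $C_3$ is a large constant.
3. For each batch, use one backward query to sum the gradients at $w_t^{(J)}$ of the samples that are not uncertain. Read each uncertain input with a backward query along a coordinate vector.
4. Run the steps of the window locally, using these sums and recomputing the gates of the uncertain samples.

For the analysis, define the iterates $w_t^{(j)}$ of every window from its true starting point. With probability at least $1-1/d$, the event $\mathcal N$ holds, and so do the following statements in all windows.

**(a)** The stacked input matrix has operator norm at most $2\sqrt d$. This follows from (F1).

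**(b)** For all samples and all $j\le J$, we have $|\langle x_{t,i},w_t^{(j)}-w_t\rangle|\le C\sqrt\ell\,\|w_t^{(j)}-w_t\|$. This is a Gaussian tail bound, because $w_t^{(j)}-w_t$ is independent of $X_t$.

**(c)** For every $r\ge0$, at most $C(nr+\ell)$ samples have $|z_{t,i}|\le r$. Indeed, given the earlier samples, the event $\{|z_{t,i}|\le r,\ \|w_t\|\ge1/R\}$ has probability at most $Rr$. By an exponential moment bound, the number of these events exceeds $2nRr+x$ with probability at most $e^{-x}$. Take $x=C\ell$ and a union bound over dyadic $r\in[1/(2n),1]$. Other values of $r$ follow by monotonicity or are trivial.

Let $\Delta_j=\max_t\|w_t^{(j)}-w_t\|$ over the window. By (b), a gate computed at $w_t^{(j)}$ can be wrong only if $|z_{t,i}|\le C\sqrt\ell\,\Delta_j$. Each wrong gate changes one signal by exactly $1$. So (a) and (c) give

$$\Delta_{j+1}^2\le\frac{C}{d}\big(n\sqrt\ell\,\Delta_j+\ell\big)\le\frac12\Delta_j^2+C'\ell\Big(\frac{n^2}{d^2}+\frac1d\Big).$$

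Since $\Delta_0\le\gamma/2$, it follows that $\Delta_J=O\big(\sqrt\ell\,(n/d+d^{-1/2})\big)$.

For large $C_3$, statement (b) now shows that each answer in Step 2 is within $r_*$ of $\langle x_{t,i},w_t\rangle$. Every sample that is not uncertain therefore has the correct gate, and hence the correct gradient. By induction over the steps, Step 4 is exact.

Each uncertain sample has $|z_{t,i}|\le2r_*$. By (c), their number is $O(\ell(n^2/d+1))=O(\ell P)$, and the algorithm aborts if this bound is exceeded. Each window thus takes $O(\ell)$ rounds of width $P$. There are $\lceil T/p\rceil=O(T/S)$ windows. ∎

### D.2. The Lower Bound

Suppose $K\le c'T/(S\ell)$ for a small constant $c'$. The algorithm makes at most $PK$ queries, so it has load

$$m=PK/H\le32\tau c'P/S .$$

**Case 1: $S=P$.** For small $c'$ we have $PK\le H/2$. So at least half of the last $H$ batches are never queried. For each such batch $s$, Lemma A.4 with $k=0$ gives

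$$(\rho_s^K)^2=(\rho_s^0)^2\ge c_1B/R .$$

Lemma A.2 then bounds $e_T^K$ below by a positive constant.

**Case 2: $S=1+\sqrt{Pd}/B\le P$.** In this case

$$m\le32\tau c'B\sqrt{P/d}\le32\tau c'B,\qquad md/B^2\le32\tau c'S .$$

Moreover, $P\ge\sqrt{Pd}/B$ implies $P\ge d/B^2$, and hence $S\ge d/B^2$. For $\alpha=0$ and $\delta=1/2$, the denominator in (2) is therefore $O(S\ell)$. For small $c'$, Theorem 3.6 applies.

In both cases, Proposition 3.5 shows that the total failure probability is at most $2/d$. ∎
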